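# Strategy Synthesis in Gray-Box Markov Decision Processes: Trading Episodes for Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns from simulations is limited both in how many runs it may draw and in how often it may revise its sampling strategy. For contracting *gray-box* Markov decision processes (MDPs), whose graph is known but whose probabilities are not, Baier, Dubslaff, Wienhöft, and Kiebel gave a learner with $K$ episodes of $N$ runs whose value bounds converge as $K\to\infty$. In this paper, we determine what can be certified for finite $K$ and $N$. For every $K\ge2$ and normalized rewards, our algorithm returns a strategy with sound value bounds of width $\tilde O\big(\sqrt{N_t/N}+|S|^2N_t\Lambda^{1/K}/N\big)$. Here, $N_t$ counts the probabilistic transitions, and $\Lambda$ is the largest number of action combinations on the states of one run. The least transition probability enters only through a double logarithm. We prove lower bounds that match up to polynomial factors on each graph of a broad class.

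## 1 Introduction

Reinforcement learning (RL) alternates between collecting experience and deciding what to try next. These two activities have different costs. Runs of a system can often be drawn in parallel, whereas each revision of the sampling strategy has to wait for the preceding runs. Baier et al. [2] model this situation by $K$ *episodes* of $N$ runs each. They consider contracting gray-box MDPs with arbitrary rewards and represent the acquired knowledge by an *interval MDP (IMDP)*. Their two theorems state that the resulting value bounds are probably correct, and that under lower confidence bound (LCB) sampling they converge as $K\to\infty$. Neither theorem bounds the precision for fixed $K$ and $N$, which is the case that motivates the model.

In this paper, we replace the limit statement by a rate for every budget and show that this rate is essentially optimal. It is governed by a parameter of the known graph,

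$$\Lambda=\max_{\text{runs }\pi}\ \prod_{s\text{ a non-goal state on }\pi}|\mathit{Act}(s)|,$$

where each state is counted once, however often it is visited. Up to logarithms and factors polynomial in the size of the graph, the number of runs per episode needed for precision $\varepsilon$ is

$$\frac{\Lambda}{\varepsilon^2}\quad\text{for }K=1,\qquad\qquad \frac1K\Big(\frac{\Lambda^{1/K}}{\varepsilon}+\frac1{\varepsilon^2}\Big)\quad\text{for }K\ge2 .$$

Thus a second episode already separates the cost of exploration from the statistical cost $1/\varepsilon^2$. Moreover, $O(|S|\log|A|)$ episodes make the whole cost polynomial, even if runs are exponentially long.

Cycles are the main obstacle, since they leave no layers that could be explored one after the other. We use *sticky* strategies, which repeat their first choice in each state. After each episode, we *reweight* the strategy by conditioning on meeting an unfamiliar transition. One application of Hölder's inequality then yields the exponent $1/K$. Our contributions are:

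- An IMDP learner with sound bounds for contracting gray-box MDPs with arbitrary rewards (see Section 3).
- Sampling methods that attain the above rate (see Section 4).
- Matching lower bounds for individual graphs, and an exponential separation from LCB sampling (see Section 5).

Unlike [2], we let runs continue until they reach a goal and allow sampling strategies to use memory. Section 5.2 explains why both are needed.

**Related work.** Model-based statistical model checking with unbounded horizon was developed in [1] and sharpened statistically in [13]. Kueffner et al. [10] point out that fixed-sample intervals, as used in [2], do not account for adaptive sampling. They prove anytime soundness and qualitative convergence under fair sampling. Asymptotic optimality for reachability is studied in [14].

For finite-horizon MDPs, the number of runs can be made independent of the horizon. Li et al. [11] achieve this with $(|S||A|)^{O(|S|)}/\varepsilon^5$ non-adaptive runs. Zhang et al. [18] obtain a polynomial bound, and Zhou et al. [20] obtain asymptotically optimal regret, both with unrestricted adaptivity. For stochastic shortest paths, the learner of [16] replans $O(|S||A|\log t)$ times in $t$ steps.

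Closest to our question is batched RL with horizon $H$ [8,15,19]. There, about $H$ batches suffice, and $\Omega(H/\log N)$ are necessary. These upper bounds grow with the run length, which can be exponential in a contracting MDP. We know of no earlier tight trade-off between $K$ and $N$ for MDPs with cycles.

Several of our tools have precedents. The reweighting rule has the form of the reward-weighted update of Dayan and Hinton [4], and its use is inspired by Clarkson's iterated sampling [3]. Separating known from unknown parts of a model goes back to [9], and was combined with multiplicative perturbation bounds in [11,18]. Our covers are related to the experimental designs in [19]. Variance bounds through the Hellinger distance appear, e.g., in [17]. The lower bound extends the combination locks of [8,19] to graphs with cycles.

**Supplements.** All proofs are given in the appendix.

## 2 Preliminaries

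For a distribution $p$ and a function $g$ on a finite set, we write $pg=\sum_s p(s)g(s)$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Markov decision processes (MDPs).** An MDP $\mathcal M=(S,A,\imath,G,R,T)$ has $n=|S|$ states, an initial state $\imath$, goal states $G$, and rewards $R\colon S\to\mathbb R$. Each $s\notin G$ has a non-empty set $\mathit{Act}(s)\subseteq A$ of actions. A *pair* $x=(s,a)$ with $a\in\mathit{Act}(s)$ has a successor distribution $T(x)$ with support $\mathit{Post}(x)$. It is *probabilistic* if $|\mathit{Post}(x)|>1$. We set $d_x=|\mathit{Post}(x)|$ for probabilistic pairs and $d_x=0$ otherwise, and assume $N_t=\sum_xd_x>0$.

A *run* $s_0a_0s_1a_1\dots$ starts in $\imath$ and ends on entering $G$. We write $x_i=(s_i,a_i)$, and $\nu_x$ for the number of executions of $x$ in the run. Strategies may use memory and randomization. A strategy is *positional* if it fixes one action per state.

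We assume that all states are reachable and that $\mathcal M$ is *contracting*, i.e., every strategy reaches $G$ almost surely. In the *gray-box* setting, the agent knows everything except the values of the positive transition probabilities, for which it knows a lower bound $p_{\min}$. From any state and under any strategy, $G$ is reached within $n$ steps with probability at least $p_{\min}^n$. Expected run lengths are hence at most $H=np_{\min}^{-n}$.

**Value functions.** Let $V^\sigma(s)$ be the expected reward accumulated from $s$ under $\sigma$, including the reward of the goal state. The optimal value $V^*$ is attained by a positional strategy.

The scale of the rewards is given by a known $B>0$ with $\mathbb E_s^\sigma\sum_i|R(s_i)|\le B$ for all $s$ and all positional $\sigma$. The choice $B=(H+1)\max|R|$ is always valid. If only goal states carry rewards, as for reachability, then $B=\max|R|$ suffices.

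An IMDP [7] assigns an interval to each transition. An *instantiation* of a pair is a distribution on its successors that respects these intervals. With $[y]_B=\max\{-B,\min\{B,y\}\}$, the interval Bellman equations are $\underline V=\overline V=R$ on $G$ and otherwise

$$\underline V(s)=\Big[R(s)+\max_a\min_q q\underline V\Big]_B,\qquad \overline V(s)=\Big[R(s)+\max_a\max_q q\overline V\Big]_B, \tag{1}$$

where $q$ ranges over the instantiations of $(s,a)$. Solutions exist by monotonicity, and any solution may be used. Maximizing actions define the pessimistic and optimistic positional strategies $\underline\sigma$ and $\overline\sigma$.

**Sampling access.** A *$(K,N)$-learner* works in $K$ episodes. Before each episode it fixes the strategies for $N$ runs, which are then drawn independently and observed.

## 3 Interval MDP learning in episodes

This section describes the internal model and the outer loop of our learner. Fix an error tolerance $\delta\in(0,1)$, a number $K\ge1$, and an even $N\ge2$.

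### 3.1 From samples to intervals

Put $J=1+\lceil\log_2(3KNH/\delta)\rceil$ and $L=\lceil\ln(6(K+1)N_tJ/\delta)\rceil$. Then

$$L=O\big(\log(KnN_t/\delta)+\log\log(N/p_{\min})\big).$$

Let $\#_k(x)$ and $\#_k(x,s')$ count the executions of pairs and transitions in the first $k$ episodes. The IMDP $\mathcal U_k$ assigns to a transition of a sampled probabilistic pair the interval of all $p\in[p_{\min},1]$ with

$$\Big|\sqrt p-\sqrt{\#_k(x,s')/\#_k(x)}\Big|\le3\sqrt{L/\#_k(x)}. \tag{2}$$

All other transitions get $[p_{\min},1]$. We also fall back to this interval if (2) leaves a pair without an instantiation.

### 3.2 The learning algorithm

Algorithm 1 gives the outer loop. Its sampling strategies are defined in Section 4.

> **Algorithm 1.** *Input:* gray-box MDP, $B,\delta,K,N$.
>
> 1. Let $\mu_1$ be the uniform sticky strategy.
> 2. For $k=1,\dots,K-1$: sample $N$ runs with $\mu_k$, build $\mathcal U_k$, and compute $\mu_{k+1}$ by (4).
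> 3. If $K=1$, sample $N$ runs with $\mu_1$. Otherwise, sample $N/2$ runs with $\mu^+$ and $N/2$ runs with a cover $\rho$, all in one episode.
> 4. Build $\mathcal U_K$, solve (1), and return $\underline\sigma,\underline V,\overline\sigma,\overline V$.

**Theorem 1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\underline V(s)\le V^{\underline\sigma}(s)\le V^*(s)\le\overline V(s)\qquad\text{for all }s\in S.$$

The proof shows that (2) holds for all relevant sample sizes at once. Adaptive sampling therefore does no harm.

## 4 Sampling within few episodes

Two methods make the bounds tight. Reweighting finds the parts of the environment that are hard to reach. Covering spreads samples over the parts already found.

### 4.1 Reweighted sticky sampling

**Sticky strategies.** A *configuration* $c=(s,\varphi)$ consists of the current state and a partial map $\varphi$ recording the actions chosen so far in the run. We set $\mathit{Act}(c)=\{\varphi(s)\}$ if $\varphi(s)$ is defined, and $\mathit{Act}(c)=\mathit{Act}(s)$ otherwise. Choosing $a$ and moving to $s'$ leads to $c'=(s',\varphi\cup\{s\mapsto a\})$. Runs start in $c_0=(\imath,\emptyset)$.

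A *sticky strategy* $\mu$ assigns a distribution $\mu(\cdot\mid c)$ on $\mathit{Act}(c)$ to each non-goal configuration. For $\mu_1$, all these distributions are uniform. Every run of a sticky strategy satisfies $\prod_i|\mathit{Act}(c_i)|\le\Lambda$.

**Marks.** Let $n_0=900n^2L$. After episode $k$, a transition of a probabilistic pair is *rare* if $\#_k(x,s')<n_0$, and *frequent* otherwise. Define

$$\kappa_k(x)=\min\Big\{1,\frac{2d_xn_0}{\#_k(x)}\Big\},\qquad r_k(x,s')=\begin{cases}1&\text{if }(x,s')\text{ is rare},\\ \kappa_k(x)&\text{otherwise.}\end{cases}$$

We think of a step along $(x,s')$ as being *marked* unfamiliar with probability $r_k(x,s')$. Note that $r_k$ does not increase with $k$.

**Reweighting.** An upper confidence bound on the probability that $\mu_k$ produces a mark is obtained as follows. Set $Z_k=1/N$ in goal configurations, and let $Z_k$ be the least solution with values in $[1/N,1]$ of

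$$Z_k(c,a)=\max_q\sum_{s'}q(s')\big(r_k(x,s')+(1-r_k(x,s'))Z_k(c')\big),\qquad Z_k(c)=\sum_a\mu_k(a\mid c)Z_k(c,a). \tag{3}$$

Here $x=(s,a)$, and $q$ ranges over the instantiations of $x$ in $\mathcal U_k$. The next sampling strategy is

$$\mu_{k+1}(a\mid c)=\mu_k(a\mid c)\,\frac{Z_k(c,a)}{Z_k(c)}. \tag{4}$$

Intuitively, marks have probability about $1/N$ under a strategy that has just been sampled $N$ times. Hence (4) multiplies the weight of every still unfamiliar behavior by about $N$. This weight starts at $1/\Lambda$ or more and cannot exceed $1$.

### 4.2 Covering

Let $K\ge2$. The last episode uses $\kappa=\kappa_{K-1}$ and $r=r_{K-1}$. In its first half, the strategy $\mu^+$ draws marks according to $r$ while it runs. It follows $\mu_K$ up to and including the first marked step, and then follows $\mu_1$ from the current configuration.

The second half is planned in a model $T^\circ$ of the familiar transitions. After executing a probabilistic pair $x$, this model stops with probability $\kappa(x)$. Otherwise it takes a frequent transition with probability proportional to $\#_{K-1}(x,s')$. Such a transition exists whenever $\kappa(x)<1$. Non-probabilistic pairs are unchanged.

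For positional $\sigma$ and $\lambda\in[0,1]$, let

$$f_x(\sigma,\lambda)=1-\mathbb E^\sigma_{T^\circ}\big[(1-\lambda)^{\nu_x}\big],$$

and extend $f_x$ linearly to distributions over positional strategies. Put $b_x=50d_xL/N$. Such a distribution $\rho$ is a *cover* if there are $\lambda_x\in[0,1]$, one for each probabilistic pair, such that

- **(C1)** $\sum_xf_x(\sigma,\lambda_x)\le\sum_xb_x$ for all positional $\sigma$, and
- **(C2)** for each probabilistic $x$, we have $\lambda_x=1$ or $f_x(\rho,\lambda_x)\ge b_x$.

Covers always exist (Lemma 6). Since the $f_x$ are rational functions, one can be computed in the theory of the reals. Sampling with $\rho$ means drawing a fresh positional strategy for each run.

We can now state our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the conclusion of Theorem 1 holds and*

$$\overline V(\imath)-\underline V(\imath)\le CB\cdot\begin{cases}\sqrt{\dfrac{\Lambda N_tL}{N}}&\text{if }K=1,\\[3mm] \sqrt{\dfrac{N_tL}{N}}+\dfrac{n^2N_tL\,\Lambda^{1/K}}{N}&\text{if }K\ge2.\end{cases}$$

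*The right-hand side also bounds $V^*(\imath)-V^\sigma(\imath)$ for $\sigma\in\{\underline\sigma,\overline\sigma\}$. In every other state, these three differences are $O(B\sqrt{L/N})$, with a constant that depends only on the graph and $p_{\min}$.*

Consecutive episodes can always be merged. With $\delta=1/K$, the last statement therefore recovers pointwise convergence of bounds and strategies, in probability, for fixed $N$ and $K\to\infty$. Since sampling never consults $R$, the same samples serve all reward functions simultaneously.

## 5 Lower bounds and comparison

We assess Theorem 2 through two questions:

- **(RQ1)** Can any learner do substantially better on the same graph?
- **(RQ2)** Does the learner of [2] already attain this rate?

### 5.1 Optimality (RQ1)

Call a gray box *opaque* if it satisfies the following conditions:

- $G=\{\mathit{win},\mathit{lose}\}$, with reward $1$ in $\mathit{win}$ and $0$ in all other states.
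- No transition enters $\imath$.
- In each non-goal state, all actions have the same successor set, which contains both goal states.

Apart from this, the graph is arbitrary. Here $B=1$. A learner *certifies width $\varepsilon$* if, on every MDP consistent with the gray box and $p_{\min}$, it returns with probability at least $9/10$ a strategy $\sigma$ and a number $v$ such that $v\le V^\sigma(\imath)\le V^*(\imath)\le v+\varepsilon$.

**Theorem 3.** *For every opaque gray box and all $K,N\ge1$, there is $p_0>0$ with $\log\log(1/p_0)=O(n^2+\log(KN))$ such that the following holds. If $p_{\min}\le p_0$ and a $(K,N)$-learner certifies width $\varepsilon$, then*

1. *$\varepsilon\ge\frac14\min\{1,\Lambda^{1/K}/(16nN)\}$ if $\Lambda\ge16^K$,*
2. *$\varepsilon\ge1/(40\sqrt{KN})$, and*
3. *$\varepsilon\ge\frac1{40}\min\{1,\sqrt{\Lambda/N}\}$ if $K=1$.*

To compare this with Theorem 2, let $K_0=2+\lceil\log_2\Lambda\rceil\le3+n\log_2|A|$. For $K\le K_0$, factors of $K$ are polynomial in the size of the graph. For $K>K_0$, merge blocks of $\lfloor K/K_0\rfloor$ episodes and apply Theorem 2 with $K_0$ episodes, where $\Lambda^{1/K_0}\le2$. Finally, if $\Lambda<16^K$, then $\Lambda^{1/K}/(KN)\le16/\sqrt{KN}$, so the second lower bound suffices.

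> **Answer to (RQ1).** On each opaque gray box with $p_{\min}\le p_0$, the least certifiable width is $\min\{1,\sqrt{\Lambda/N}\}$ for $K=1$ and $\min\{1,\,1/\sqrt{KN}+\Lambda^{1/K}/(KN)\}$ for $K\ge2$, up to factors polynomial in the size of the graph and $L$.

For fixed $K$, the factor $N_t$ in the leading term of Theorem 2 is also necessary in general, since a Bernoulli bandit with $N_t/2$ arms requires $\Omega(N_t/\varepsilon^2)$ runs [12].

### 5.2 Comparison with LCB sampling (RQ2)

**Exploration.** Consider a chain $s_1,\dots,s_{l+1}$. In $s_i$ with $i\le l$, one action moves to $s_{i+1}$ and another quits to a goal of reward $1/2-i/(8l)$. State $s_{l+1}$ tosses a coin that yields reward $1$ with probability $3/4$ and $0$ otherwise. Let $p_{\min}=1/4$.

While the coin has been tossed at most once, the intervals of [2] give it the lower value $1/4$, so LCB sampling prefers to quit everywhere. The first toss may be forced by the rule that untried actions take priority. Between the first and second toss, each run reaches the coin with probability at most $2^{-l}$. Hence, if $KN\le2^{l-1}$, the pessimistic strategy loses more than $1/4$ with probability at least $1/2$.

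In this example $\Lambda=2^l$ and $N_t=2$. Theorem 2 gives any fixed precision with $l$ episodes of $\tilde O(l^2)$ runs.

**Run length and memory.** In [2], runs are cut off after $|S|$ steps. Take one non-goal state with a self-loop that exits to $\mathit{win}$ and $\mathit{lose}$ with probabilities $p_{\min}$ and $2p_{\min}$, in unknown order. Its value is $1/3$ or $2/3$, and $\Omega(1/p_{\min})$ truncated runs are needed to observe any exit.

Now add a second action that loses at once with probability $1-2p_{\min}$ and has the same successors, and hide which action is which. A memoryless strategy gives some action probability at least $1/2$. If that is the losing action, runs have constant expected length. So one episode with one memoryless strategy also needs $\Omega(1/p_{\min})$ runs, even without a cut-off.

> **Answer to (RQ2).** LCB sampling can need exponentially more runs than Algorithm 1, already on acyclic MDPs. Theorem 2 cannot hold with the cut-off, nor with a single memoryless strategy per episode.

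## 6 Concluding remarks

We have turned the convergence guarantee for IMDP learning in contracting gray-box MDPs into a rate for every number of episodes and runs. The exponential part of the cost is $\Lambda^{1/K}$, and on opaque gray boxes no learner avoids it.

Our results concern samples rather than computation time. Equations (3) and (4) depend only on the choices recorded in the current strongly connected component. On acyclic MDPs, the $\mu_k$ are therefore memoryless and each update takes one backward pass. In general, there are exponentially many configurations, and we give no efficient method for finding covers.

It remains open whether the trade-off can be attained in time polynomial in the model and the sample size. Also open are the exact polynomial factors, and the right parameter for graphs that distinguish between actions, where $\Lambda$ may overestimate the difficulty.

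## A Appendix

An expectation $\mathbb E^\mu$ always refers to a fresh run of $\mathcal M$ under $\mu$, with the sampled data held fixed. We write

$$h(p,q)^2=\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2,\qquad u_k(x)=\min\Big\{1,\frac{4d_xL}{\#_k(x)}\Big\},\qquad u=u_K .$$

Note that $u_k\le\kappa_k$.

### A.1 Concentration and soundness

**Lemma 1.** *With probability at least $1-2\delta/3$, the true probabilities satisfy (2) for all $k$. In that case, every instantiation $q$ of a pair $x$ in $\mathcal U_k$ satisfies $h(q,T(x))^2\le9u_k(x)$ and gives total probability at most $\kappa_k(x)$ to rare transitions.*

*Proof.* By Markov's inequality, at most $3KNH/\delta\le2^{J-1}$ steps are sampled, except with probability $\delta/3$.

Let the executions of each pair read successive entries of an i.i.d. sequence of successors. Fix a transition of a probabilistic pair with probability $p$, and let $X_m$ count its occurrences among the first $m$ entries. The maximal Bernstein inequality [5] states that

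$$\max_{m\le M}|X_m-mp|\le\sqrt{2MpL}+2L/3$$

with probability at least $1-2e^{-L}$. Apply it for $M=2^0,\dots,2^{J-1}$ and all $N_t$ transitions. The total failure probability is at most $\delta/3$.

For $m\le2^{J-1}$, choose $M$ with $m\le M<2m$. With $\hat p=X_m/m$ and $a=\sqrt{L/m}$, we get $|\hat p-p|\le2a\sqrt p+2a^2/3$. Let $z=|\sqrt{\hat p}-\sqrt p|$. If $z>3a$, dividing by $\sqrt{\hat p}+\sqrt p\ge\max\{z,\sqrt p\}$ gives $z\le2a+2a/9$, a contradiction. This proves (2).

Consequently $h(q,T(x))^2\le\min\{2,36d_xL/\#_k(x)\}\le9u_k(x)$. A rare transition has $q(s')\le(\sqrt{n_0}+3\sqrt L)^2/\#_k(x)\le2n_0/\#_k(x)$, which gives the last claim. Both claims are trivial for unsampled and non-probabilistic pairs. ∎

The next lemma makes no assumption on the distribution of $\nu_x$. This is why run lengths do not enter the rate.

**Lemma 2.** *Consider a batch of $N'$ independent runs of a strategy $\mu$ in episode $k$, and a pair $x$. With probability at least $1-e^{-L}$,*

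$$\mathbb E^\mu\min\{1,\beta\nu_x/\#_k(x)\}\le2\beta/N'\qquad\text{for all }\beta\ge4L .$$

*Proof.* Condition on the earlier episodes. The function $F(\lambda)=\mathbb E^\mu\min\{1,\lambda\nu_x\}$ is continuous, concave, and non-decreasing. It has $F(0)=0$ and maximum $F(1)=\Pr^\mu(\nu_x\ge1)$. If $F(1)\le8L/N'$, we are done.

Otherwise choose $\lambda_0$ with $F(\lambda_0)=8L/N'$. The sum of $\min\{1,\lambda_0\nu_x\}$ over the batch has mean $8L$. By the multiplicative Chernoff bound, it is at least $4L$ with probability at least $1-e^{-L}$. Then $\lambda_0\#_k(x)\ge4L$, and concavity gives

$$F\big(\beta/\#_k(x)\big)\le F\big(\lambda_0\beta/(4L)\big)\le\frac{\beta}{4L}F(\lambda_0)=\frac{2\beta}{N'}.\qquad∎$$

Algorithm 1 has at most $K+1$ batches. So, with probability at least $1-\delta$, Lemma 1 applies and Lemma 2 applies to all batches and probabilistic pairs. **We assume this event up to the end of Section A.5.**

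*Proof of Theorem 1.* Let $\sigma^*$ be positional and optimal, and put $g=\max\{0,V^*-\overline V\}$. Since $T(x)$ is an instantiation of $x$ and $V^*\le B$, equation (1) gives $g(s)\le T(s,\sigma^*(s))g$ for $s\notin G$. As $g$ vanishes on $G$, which is reached almost surely, $g=0$.

Likewise, $V^{\underline\sigma}\ge-B$ shows that $g=\max\{0,\underline V-V^{\underline\sigma}\}$ satisfies $g(s)\le T(s,\underline\sigma(s))g$, so it vanishes too. ∎

### A.2 Changing the model in one step

**Lemma 3.** *Let $t\in(0,1]$ and $\psi_t(z)=z+tz^2/4$. Let $p,q$ be distributions with $h(p,q)^2\le9y$. Suppose that $v$ and all values of $g$ lie in $[-1,1]$, and that $v\le b+qg$. Then*

$$\psi_t(v)\le b+t|b|/2+108y/t+p\,\psi_t(g).$$

*Proof.* Write $h=h(p,q)$, and let $W$ be the variance of $g$ under $p$. We have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz,

$$(q-p)g=(q-p)(g-pg)\le2h\sqrt W+2h^2\le tW/6+8h^2/t .$$

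Hence $v-pg\le b+tW/6+72y/t$. On $[-1,1]$, the derivative of $\psi_t$ lies in $[1-t/2,1+t/2]\subseteq[1/2,3/2]$. The mean value theorem yields

$$\psi_t(v)-\psi_t(pg)\le b+t|b|/2+tW/4+108y/t .$$

Finally, $\psi_t(pg)=p\,\psi_t(g)-tW/4$. ∎

### A.3 Reweighted sampling

Put $\gamma=5\cdot10^5\,n^2N_tL/N$.

**Lemma 4.** *$Z_k(c_0)\le\gamma$ for all $k<K$.*

*Proof.* Let $q$ attain the maximum in (3). By Lemma 1, $Z_k(c,a)\le2\kappa_k(x)+\sum_{s'}q(s')Z_k(c')$. Apply Lemma 3 with $t=1$, $b=2\kappa_k(x)$, and $y=\kappa_k(x)$, and average over $a$ using the convexity of $\psi_1$. This gives

$$\psi_1(Z_k(c))\le\sum_a\mu_k(a\mid c)\Big(111\kappa_k(x)+\sum_{s'}T(x,s')\,\psi_1(Z_k(c'))\Big).$$

Let $Y=\min\{1,\sum_i\kappa_k(x_i)\}$. Stop the run at the first index $\zeta$ with $s_\zeta\in G$ or $\sum_{i\le\zeta}\kappa_k(x_i)>1$. Then $\sum_{i<\zeta}\kappa_k(x_i)\le Y$ and $\psi_1(Z_k(c_\zeta))\le\frac54(Y+1/N)$. Optional stopping gives

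$$Z_k(c_0)\le\psi_1(Z_k(c_0))\le113\,\mathbb E^{\mu_k}Y+2/N .$$

By Lemma 2 with $\beta=2d_xn_0$, we have $\mathbb E^{\mu_k}Y\le\sum_x\mathbb E^{\mu_k}\min\{1,\kappa_k(x)\nu_x\}\le4N_tn_0/N$. The claim follows. ∎

Now fix a positional strategy $\sigma$ and define

$$w(s)=\mathbb E^\sigma_s\min\Big\{1,\sum_iu(x_i)\Big\}.$$

For $K\ge2$, mark the steps of a $\sigma$-run independently according to $r=r_{K-1}$. Let $\tau$ be the index of the state reached by the first marked step, with $\tau=\infty$ if there is none.

**Lemma 5.** *For $K\ge2$, we have $\mathbb E^\sigma\big[\mathbf 1_{\tau<\infty}\,w(s_\tau)^{1/K}\big]\le\gamma\Lambda^{1/K}$.*

*Proof.* On $\{\tau<\infty\}$ define

$$D_k=\prod_{i<\tau}\frac{Z_k(c_i)}{Z_k(c_i,a_i)}\quad(k<K),\qquad\quad D_K=\frac{w(s_\tau)}{\Lambda D_1\cdots D_{K-1}},$$

and let all $D_k$ be $0$ otherwise. We show that each of these $K$ variables has mean at most $\gamma$.

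Let $k<K$. Since $T(x)$ is an instantiation, $r\le r_k$, and $Z_k\le1$, equation (3) implies

$$Z_k(c,a)\ge\sum_{s'}T(x,s')\big(r(x,s')+(1-r(x,s'))Z_k(c')\big).$$

Consider the process that equals $Z_k(c_j)\prod_{i<j}Z_k(c_i)/Z_k(c_i,a_i)$ at times $j<\tau$, equals $D_k$ from time $\tau$ on, and stays constant once the run has ended. By the last display, it is a non-negative supermartingale under $\sigma$. Fatou's lemma and Lemma 4 give $\mathbb E^\sigma D_k\le Z_k(c_0)\le\gamma$.

For $k=K$, telescoping (4) gives

$$\mu_K(a\mid c)=\frac1{|\mathit{Act}(c)|}\prod_{k<K}\frac{Z_k(c,a)}{Z_k(c)} .$$

Take a $\sigma$-run together with its marks, and suppose $\tau<\infty$. Its probability under $\mu^+$, divided by its probability under $\sigma$, equals

$$\prod_{i<\tau}\mu_K(a_i\mid c_i)\prod_{i\ge\tau}\frac1{|\mathit{Act}(c_i)|}=\frac{\prod_i|\mathit{Act}(c_i)|^{-1}}{D_1\cdots D_{K-1}}\ge\frac1{\Lambda D_1\cdots D_{K-1}} .$$

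The strong Markov property at $\tau$, this change of measure, and Lemma 2 with $\beta=4d_xL$ and $N'=N/2$ now yield

$$\mathbb E^\sigma D_K=\mathbb E^\sigma\Big[\mathbf 1_{\tau<\infty}\frac{\min\{1,\sum_{i\ge\tau}u(x_i)\}}{\Lambda D_1\cdots D_{K-1}}\Big]\le\mathbb E^{\mu^+}\min\Big\{1,\sum_iu(x_i)\Big\}\le\frac{16N_tL}N\le\gamma .$$

By Hölder's inequality, $\mathbb E^\sigma[(D_1\cdots D_K)^{1/K}]\le\prod_k(\mathbb E^\sigma D_k)^{1/K}\le\gamma$. Since $D_1\cdots D_K=\mathbf 1_{\tau<\infty}w(s_\tau)/\Lambda$, this is the claim. ∎

### A.4 Covers

**Lemma 6.** *A cover exists, whatever data were sampled.*

*Proof.* Runs of $T^\circ$ are almost surely finite. Indeed, every probabilistic pair stops with positive probability, and a contracting MDP has no cycle of non-probabilistic pairs. So the $f_x$ are continuous and $f_x(\rho,0)=0$.

Map $(\rho,(\lambda_x)_x)$ to the set of all $(\rho',(\lambda'_x)_x)$ such that $\rho'$ maximizes $\sum_xf_x(\rho',\lambda_x)$ and each $\lambda'_x\in[0,1]$ maximizes $\lambda'_x\,(b_x-f_x(\rho,\lambda_x))$. This map on a compact convex set has non-empty convex values and a closed graph. By Kakutani's theorem, it has a fixed point.

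At a fixed point, $f_x(\rho,\lambda_x)>b_x$ would force $\lambda_x=0$ and hence $f_x(\rho,\lambda_x)=0$, a contradiction. Thus $f_x(\rho,\lambda_x)\le b_x$ for all $x$, and the maximality of $\rho$ gives (C1). If $f_x(\rho,\lambda_x)<b_x$, then $\lambda_x=1$, which is (C2). ∎

We use the forest formula [6] for a finite absorbing Markov chain. A *forest* selects one outgoing transition in each transient state without creating a cycle, and its weight is the product of the selected probabilities. The probability of absorption in $z$ from $s$ equals the total weight of the forests that lead from $s$ to $z$, divided by the total weight of all forests.

**Lemma 7.** *For $K\ge2$ and positional $\sigma$,*

$$w^\circ:=\mathbb E^\sigma\min\Big\{1,\sum_{i<\tau}u(x_i)\Big\}\le\frac{300N_tL}{N}.$$

*Proof.* Define $T^\dagger$ like $T^\circ$, but choose among the frequent transitions in proportion to their true probabilities. By Lemma 1, the frequent transitions of a probabilistic pair $x$ have total probability between $1-\kappa(x)$ and $1$. Hence, entrywise,

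$$(1-r)\,T\le T^\dagger\le T. \tag{5}$$

For a frequent transition, (2) shows that the square root of the ratio between its true and its empirical probability is within $1/(10n)$ of $1$. Corresponding entries of $T^\dagger$ and $T^\circ$ therefore differ by a factor of at most $\big(\frac{10n+1}{10n-1}\big)^2\le e^{1/(2n)}$. Their stopping probabilities agree.

For a substochastic kernel $P$, define $f_x^P$ like $f_x$, with $P$ in place of $T^\circ$. Then $f_x^P(\sigma,\lambda)$ is the probability of absorption in an extra state that is entered with probability $\lambda$ at each execution of $x$. As a sum over paths, it is monotone in $P$. Each forest weight has at most $n$ factors, so the forest formula gives

$$f_x/e\le f_x^{T^\dagger}\le e\,f_x. \tag{6}$$

We claim that $u(x)\le\lambda_x$ for each probabilistic $x$. This is clear if $\lambda_x=1$. Otherwise (5), (6), and (C2) give

$$\mathbb E^\rho\min\{1,\lambda_x\nu_x\}\ge f_x^T(\rho,\lambda_x)\ge b_x/e>16d_xL/N .$$

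Lemma 2 for the batch of $\rho$ gives $\mathbb E^\rho\min\{1,u(x)\nu_x\}\le16d_xL/N$. The claim follows by monotonicity.

The pairs executed before time $\tau$ are distributed as those of a run with kernel $(1-r)T$. Moreover, $\min\{1,\lambda\nu\}\le2(1-(1-\lambda)^\nu)$. By (5), (6), and (C1),

$$w^\circ\le2\sum_xf_x^{T^\dagger}(\sigma,\lambda_x)\le2e\sum_xb_x\le300N_tL/N.\qquad∎$$

### A.5 Width of the bounds

*Proof of Theorem 2.* By scaling, assume $B=1$. Let $\sigma=\overline\sigma$. Lemmas 5 and 7 hold for all positional strategies on our event, so they apply to $\sigma$.

By Theorem 1, the expression inside the brackets in (1) is at least $V^*(s)\ge-1$ for $\overline V$, and at most $V^*(s)\le1$ for $\underline V$. So for each $s\notin G$ there are instantiations $q_s,q'_s$ of $(s,\sigma(s))$ with

$$\overline V(s)\le R(s)+q_s\overline V,\qquad-\underline V(s)\le-R(s)+q_s'(-\underline V).$$

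Let $\Delta$ be either $\overline V-V^\sigma$ or $V^\sigma-\underline V$. It suffices to bound both. In each case $\Delta\le2$, and $\Delta=0$ on $G$.

Apply Lemma 3 to the corresponding inequality, with $b=\pm R(s)$ and $y=u(s,\sigma(s))$. Sum along a $\sigma$-run from $s$ up to a stopping time $\zeta$ that is no later than the end of the run. Using $z\le\psi_t(z)\le z+t/4$ and $\mathbb E^\sigma_s\sum_i|R(s_i)|\le1$, we obtain for all $t\in(0,1]$

$$\Delta(s)\le t+\frac{108}t\,\mathbb E_s^\sigma\sum_{i<\zeta}u(x_i)+\mathbb E_s^\sigma\Delta(s_\zeta). \tag{7}$$

Let $\zeta_0$ be the first index $j$ with $s_j\in G$ or $\sum_{i\le j}u(x_i)>1$. With $\zeta=\zeta_0$, inequality (7) gives $\Delta(s)\le t+110w(s)/t$. Taking $t=\sqrt{w(s)}$, or $t\to0$ if $w(s)=0$, yields

$$\Delta(s)\le111\sqrt{w(s)}\qquad\text{for all }s. \tag{8}$$

*One episode.* Every $\sigma$-run is at least $1/\Lambda$ times as likely under $\mu_1$ as under $\sigma$. Lemma 2 gives $w(\imath)\le8\Lambda N_tL/N$, and (8) proves the claim.

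*Several episodes.* Apply (7) at $\imath$ with $\zeta=\min\{\zeta_0,\tau\}$. Then $\sum_{i<\zeta}u(x_i)\le\min\{1,\sum_{i<\tau}u(x_i)\}$. If $\zeta=\tau$, we bound $\Delta(s_\zeta)$ by (8). If $\zeta<\tau$, then either $s_\zeta\in G$ or $\sum_{i<\tau}u(x_i)>1$. Therefore

$$\Delta(\imath)\le t+\frac{110\,w^\circ}t+111\,\mathbb E^\sigma\Big[\mathbf 1_{\tau<\infty}\sqrt{w(s_\tau)}\Big].$$

As $w\le1$ and $K\ge2$, we have $\sqrt w\le w^{1/K}$. Choosing $t$ as before and using Lemmas 5 and 7 gives

$$\Delta(\imath)\le111\Big(\sqrt{300N_tL/N}+\gamma\Lambda^{1/K}\Big).$$

*Other states.* A run of $\mu_1$ executes any given pair with probability at least $p_{\min}^n/\Lambda$. Lemma 2 for the first episode gives $u(x)\le8\Lambda d_xL/(p_{\min}^nN)$. Since $w(s)\le H\max_xu(x)$, inequality (8) completes the proof. ∎

### A.6 Lower bounds

*Proof of Theorem 3.* Take a run $\pi$ attaining $\Lambda$. By opacity, we may assume that it ends in $\mathit{win}$. Let $y_1=\imath,\dots,y_l$ be its distinct non-goal states, and let $e_1,\dots,e_m$ be its distinct edges between states, both in order of first occurrence. Then $m\le n^2$, and $e_m$ enters $\mathit{win}$. Put

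$$\theta=\frac1{300n^4KN},\qquad\omega_j=\theta^{3^j},\qquad\xi=\omega_m^2,\qquad p_0=\xi/n .$$

The *guide chain* leaves each $y_i$ along one of the edges $e_j$ starting there, chosen with probability proportional to $\omega_j$.

**The instances.** An instance is given by a *secret* $z\in\prod_i\mathit{Act}(y_i)$ and parameters $\alpha,p\in(0,1]$. There are $\Lambda$ secrets. In $y_i$, action $z_i$ follows the guide chain, with two exceptions:

- The move out of $\imath$ passes a *gate* that is open with probability $\alpha$.
- A move along $e_m$ tosses a *coin* that succeeds with probability $p$.

A closed gate, a failed coin, and all other pairs lead to $\mathit{lose}$. Finally, in each step *noise* occurs with probability $\xi$ and replaces the outcome by a uniformly random successor. Each instance thus has the prescribed graph, and its positive transition probabilities are at least $p_0$.

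For each run, draw in advance a complete path of the guide chain, noise indicators for its steps, and the state of the gate. These draws do not depend on $z$. Call a draw *regular* if it has no noise and the path first uses its edges in the order $e_1,\dots,e_m$. On a regular draw, the actual run follows the guide path until it ends, and it can only reach the coin by playing $z_i$ in every $y_i$.

**Draws are regular with high probability.** Say that the guide path is in *phase $j$* while it has used exactly the edges $e_1,\dots,e_{j-1}$. Its current state then occurs on $\pi$ before the first use of $e_j$. So there is a continuation that ends with $e_j$ and consists of at most $n$ distinct edges among $e_1,\dots,e_j$. This continuation has probability at least $\prod_{i\le j}\omega_i\ge\omega_j^{3/2}$. Phase $j$ thus lasts at most $n\omega_j^{-3/2}$ steps in expectation.

During this phase, the current state has an outgoing edge of index at most $j$. Hence a step uses an edge of larger index with probability at most $2\omega_{j+1}/\omega_j=2\omega_j^2$. It has noise with probability $\xi\le\omega_j^2$. So the phase goes wrong with probability at most $3n\omega_j^{1/2}\le3n\theta$. A draw is therefore irregular with probability at most

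$$\eta_0:=3n^3\theta=\frac1{100nKN},$$

and all $KN$ draws are regular with probability at least $0.99$.

**Claim 1.** Let $p=1$ and $\alpha=\min\{1,\Lambda^{1/K}/(16nN)\}$, and choose $z$ uniformly. From $\Lambda\ge16^K$ we get $\eta_0\le\alpha/100$ and $1+n\alpha N\le\Lambda^{1/K}/8$.

Fix a strategy, its random bits, and a regular draw with an open gate. Feed the guide path to the strategy and record its first choices in $y_1,y_2,\dots$. Stop if it contradicts one of its own earlier choices, since the actual run is lost by then. Call the recorded sequence its *guess*. The actual run is determined by the length of the longest common prefix of the guess and $z$, and it wins only if the two are equal.

Consequently, for any strategy, the probabilities of winning with a regular draw sum to at most $\alpha$ over all secrets. For every secret, $V^*(\imath)\ge\alpha-\eta_0$. A strategy that is $\alpha/4$-optimal for $z$ thus wins with a regular draw with probability at least $3\alpha/4-2\eta_0>\alpha/2$. So each strategy is $\alpha/4$-optimal for at most one secret.

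Now fix all random bits of the learner and $KN$ regular draws. Let $M_k$ be the number of open gates in episode $k$. Given the earlier observations, the guesses of these $M_k$ runs are fixed, and their prefixes form a tree with at most $1+nM_k$ nodes. The deepest node that is a prefix of $z$ determines all observations of the episode, as runs with a closed gate do not depend on $z$.

As $z$ varies, the learner therefore produces at most $\prod_k(1+nM_k)$ different outputs. The $M_k$ are independent with mean $\alpha N$. The probability of returning an $\alpha/4$-optimal strategy is hence at most

$$0.01+(1+n\alpha N)^K/\Lambda\le0.01+1/8<9/10 .$$

This shows $\varepsilon>\alpha/4$.

**Claims 2 and 3.** Let $\alpha=1$ and choose $z$ uniformly. For Claim 2 put $t=KN$, and for Claim 3 put $t=\max\{1,N/\Lambda\}$. In both cases, the expected number of runs that have a regular draw and reach the coin is at most $t$. For Claim 3 this holds because the guesses of a single episode are independent of $z$.

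Compare $p=1/2$ with $p=1/2+\eta$, where $\eta=1/(20\sqrt t)$. Read the coin outcomes from an i.i.d. sequence. The Kullback–Leibler divergence per toss is at most $4\eta^2$. By Pinsker's inequality, the laws of the first $\lfloor10t\rfloor$ tosses have total variation distance at most $\eta\sqrt{20t}<0.23$.

Couple these tosses optimally, and use the same secret, draws, and random bits in both experiments. By Markov's inequality, the event that all draws are regular and the first experiment uses more than $10t$ tosses has probability at most $0.1$. The two outputs therefore agree with probability at least $1-0.01-0.1-0.23=0.66$.

Each output is correct with probability at least $0.9$. So, with positive probability, one interval of length $\varepsilon$ contains both optimal values. Each optimal value is within $\eta_0$ of its parameter $p$. Hence

$$\varepsilon\ge\eta-2\eta_0\ge\frac{\eta}{2}=\frac1{40\sqrt t}.\qquad∎$$
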